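# Latency Limits of Over-the-Air Aggregation for Pruned Models in Massive IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-federated learning combines network pruning with over-the-air computation to shorten each training round. When base stations prune at different rates, different coordinates must be summed over different sets of transmitters. We study the least time in which any code can do this. For a fixed number of transmitter types, with weak types not much rarer than strong ones, we determine the achievable rates to within a gap that depends on neither the signal-to-noise ratios (SNRs) nor the number of transmitters. The key is a converse showing that the carries created by adding $I$ signals occupy about $\frac12\log_2 I$ bits of signal space, which no code can reuse. As a result, the cut-set bound can underestimate the latency by an arbitrarily large factor. When every type is massive, we prove at all SNRs that aggregating one block of coordinates at a time is optimal to within 4.35 dB. Finally, for arbitrary networks at high SNR, one linear program gives the optimal trade-off between latency and average pruning rate over all masks and all codes.

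## I. Introduction

Federated learning in Internet of Things (IoT) networks is limited by both computation and communication. Ren *et al.* [1] addressed the two together in a semi-federated learning (SemiFL) framework. Small base stations (SBSs) train pruned models, and a macro base station (MBS) aggregates their gradients over the air. The authors bounded the convergence error in terms of the pruning rates and then minimized latency under this bound.

In [1], the aggregation latency is modeled as the model size divided by a rate of the form $\log(\text{received power}/\text{mean square error})$. This quantity does not depend on the pruning rates, and it tends to zero as SBSs are added. It therefore leaves open how fast pruned models can actually be aggregated.

Reliable computation of a single sum was studied by Nazer and Gastpar [2], [3], whose lattice codes nearly meet the cut-set bound at high SNR. Unequal powers and message lengths were treated in [4], [5]. There, the decoded combination includes the carries of the weaker transmitters, so it is not the plain sum of the zero-padded messages. Bresler *et al.* [6] separated lattice layers by headroom for carries, and Zhan *et al.* [7] approximated computation limits in relay networks. Both obtained gaps that grow with the network size. Functions were superposed by non-orthogonal multiple access in [8]. More recent work covers multilayer lattice computation [9], multi-antenna degrees of freedom [10], and estimation bounds based on sum capacity [11].

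On the learning side, [12], [13] let each device upload only the submodel that it trains. To our knowledge, no converse beyond cut-set arguments is available for aggregating such unequal submodels over the air. Table I summarizes the comparison.

**Table I. Literature comparison**

| | Unequal masks | Unequal SNRs | Converse | Gap independent of network size |
|---|---|---|---|---|
| [1] | in training only | ✓ | | |
| [2], [3] | | | ✓ | for a single sum |
| [6], [7] | | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ | ✓ |

### A. Motivations and Challenges

- An SBS with a weak channel slows down every coordinate that it keeps. Pruning should therefore reduce communication time as well as training time.
- The cut-set bound suggests that strong SBSs can send their extra coordinates above the weak signals for free. However, the sum of many weak signals spreads into those higher power levels.
- A converse must show that this loss occurs for every nonlinear code, and that the losses caused by different groups of SBSs add up.

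### B. Contributions and Organization

1) We characterize the aggregation latency by a linear program, up to an explicit error (Theorem 1). With $J$ types of SBS, the cut-set bound can be too small by a factor approaching $J$.

2) In the massive limit, we show that orthogonal aggregation is optimal up to a factor $e$ in SNR, for all masks, SNRs and numbers of types (Theorem 2).

3) We jointly optimize masks and codes under the convergence constraint of [1]. Nested masks are asymptotically optimal (Theorem 3).

Section II gives the model, and Section III states the results. Section IV presents the scheme and the general converse. Section V gives an example, and Section VI concludes. The remaining proofs are in the appendices.

## II. System Model

There are $I$ SBSs and one MBS. Logarithms are in base 2 unless written $\ln$, and $x^+=\max(x,0)$.

*1) Pruning.* The model has $Q$ coordinates. SBS $i$ keeps a set of coordinates, called its *mask*, which forms a fraction $1-\rho_i$ of the model. As in [12], [13], it has gradient entries only for these coordinates. This differs from [1], which charges for a full-size upload.

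The quantized gradient $W_i\in\mathbb F_q^Q$, with $q$ prime, is uniform on the mask and zero elsewhere. The $W_i$ are independent. The model size is $D_{\rm M}=Q\log q$ bits.

*2) Gradient uploading.* Channels are static and known, and there is no feedback within a round. After phase compensation and noise normalization, $n$ real channel uses give

$$Y=\sum_{i=1}^I X_i+Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_n). \tag{1}$$

Here $X_i$ is an arbitrary function of $W_i$. Its power $\mathbb E\|X_i\|^2/n$ is at most the received SNR of SBS $i$. The MBS must recover $\sum_iW_i$ in $\mathbb F_q^Q$. A modular sum also delivers an integer sum whenever $q$ is large enough to prevent overflow.

*3) Latency.* A *pattern* specifies, for each set of SBSs, the fraction of coordinates kept by exactly that set. A number $\tau>0$ is *achievable* if there are codes with $Q\to\infty$, masks converging to the pattern, $n/D_{\rm M}\to\tau$, and error probability $P_{\rm e}\to0$. The prime $q$ may vary along the sequence.

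Let $\tau^*$ be the infimum of the achievable values. With bandwidth $B_{\rm M}$, the minimum aggregation latency is $\tau^*D_{\rm M}/(2B_{\rm M})$.

*4) Types.* SBSs with the same mask and SNR form a *type*. Type $j\in\{1,\dots,J\}$ has $I_j$ members, a mask of positive fraction, and SNR $P_j$, with $P_1\le\dots\le P_J$. Let $\mathcal V_j$ be the union of the masks of types $1,\dots,j$, and let $u_j$ be its fraction of the model. If masks are nested and weaker types prune more, then $u_j=1-\rho_j$.

## III. Latency Analysis and Problem Formulation

### A. Networks of Any Size

Fix *ceilings* $p_1\le\dots\le p_J$ and *guards* $g_j\ge0$. A *stack* is a possibly empty sequence $\sigma=(j_1<\dots<j_s)$. Its $a$-th layer has rate

$$r_a=\tfrac12\,(p_{j_a}-p_{j_{a-1}}-g_{j_{a-1}}),\qquad p_{j_0}=g_{j_0}=0. \tag{2}$$

The stack is *admissible* if every $r_a>0$. Put $R_j(\sigma)=\sum_{a:j_a\le j}r_a$. Let $\mathcal R(p_j,g_j)\subset\mathbb R^J$ consist of all vectors dominated by a convex combination of the vectors $R(\sigma)$ of admissible stacks. Define

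$$\mathcal R^\circ=\mathcal R(\log P_j,\log I_j),\qquad \tau_{\rm LP}=\min\{\tau:u\in\tau\mathcal R^\circ\}. \tag{3}$$

Stacks are paths in an acyclic graph, and each rate depends on one edge. Hence (3) is a linear program in $O(J^2)$ flow variables.

**Theorem 1.** Let $P_1>1$, $\Gamma=\max_{k\le l}I_l/I_k$, and $\Delta=\frac{J+2}{2}\log(4J\Gamma)$. Every achievable $\tau$ satisfies $u/\tau\in\mathcal R^\circ+\Delta\mathbf 1$. Every $\tau$ with $u/\tau\in\mathcal R^\circ-\Delta\mathbf 1$ is achievable. Consequently,

$$\left|\frac{\tau_{\rm LP}}{\tau^*}-1\right|\le\frac{(J+2)\log(4J\Gamma)}{\log P_1}. \tag{4}$$

*Proof:* See Appendix B.

We have $\Gamma=1$ whenever weaker types are at least as numerous as stronger ones. The error then depends on neither the populations nor the spread of the SNRs.

Write $C_j=\frac12\log P_j$. Two extreme cases of (3) are

$$\tau_{\rm LP}=\max_j\frac{u_j}{C_j}\quad\text{if all }I_j=1,\qquad\quad \tau_{\rm LP}=\sum_j\frac{u_j-u_{j-1}}{C_j}\quad\text{if all }I_j\ge \frac{P_J}{P_j}, \tag{5}$$

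where $u_0=0$. In the first case, one stack attains $R_j=C_j$ for every $j$. In the second, no stack with two layers is admissible. Thus the latency changes from a maximum to a sum as the network grows.

**Corollary 1.** For every $J$, the ratio of $\tau^*$ to the cut-set bound can exceed any number smaller than $J$.

*Proof:* For each set of SBSs, the cut-set bound requires the fraction covered by their masks to be at most $\frac\tau2\log(1+\text{their total SNR})$. All these conditions hold at $\tau=\max_ju_j/C_j$. Take $\log P_j=L^j$, $u_j=L^{j-J}$ and $I_j=\lceil P_J\rceil$, and let $L\to\infty$ in (4) and (5). ∎

### B. Massive Networks at Any SNR

For a nonempty set $B$ of types, let $v_B$ be the fraction of coordinates kept by exactly these types. We call these coordinates a *block* and ignore blocks with $v_B=0$.

Orthogonal aggregation gives each block its own time slot and power. Let $\tau_\perp(P)$ be the least $\tau$ for which there are $\tau_B>0$ satisfying

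$$\sum_B\tau_B\le\tau,\qquad \sum_{B\ni j}\tau_B\,4^{v_B/\tau_B}\le\tau P_j\quad\text{for all }j. \tag{6}$$

This is a convex program.

**Theorem 2.** For any fixed masks and positive SNRs,

$$\tau_\perp(eP)\ \le\ \lim_{\min_jI_j\to\infty}\tau^*\ \le\ \tau_\perp(P). \tag{7}$$

*Proof:* See Appendix C.

The populations may grow at arbitrary relative speeds. In this limit, all forms of superposition and joint coding across blocks gain at most $10\log_{10}e<4.35$ dB. Multiplying $\tau$ by $e$ in (6) shows that they also gain at most a factor $e$ in latency.

### C. Joint Pruning and Aggregation

We now drop the grouping into types and allow individual SNRs $1<P_1\le\dots\le P_I$. Let $w_i$ be the share of training samples held by SBS $i$. For fixed sample counts, the per-round convergence constraint of [1] has the form $\sum_iw_i\rho_i\le\bar\rho$.

Let $\tau^*(\bar\rho)$ be the infimum of $\tau^*$ over all patterns satisfying this constraint. With $\mathcal R_I=\mathcal R(\log P_i,\log I)\subset\mathbb R^I$, consider the linear program

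$$\tau_{\rm LP}(\bar\rho)=\min\Big\{\tau:\ u\in\tau\mathcal R_I\cap[0,1]^I,\ \ \sum_iw_i(1-u_i)\le\bar\rho\Big\}. \tag{8}$$

**Theorem 3.** For every $\epsilon\in(0,1)$ and $\gamma\ge1$, there is a constant $c$ with the following property. If all $w_i\le\gamma/I$ and $P_1\ge(2+\log P_I)^c$, then

$$\tau_{\rm LP}(\bar\rho+\epsilon)\le(1+\epsilon)\,\tau^*(\bar\rho),\qquad \tau^*(\bar\rho+\epsilon)\le(1+\epsilon)\,\tau_{\rm LP}(\bar\rho). \tag{9}$$

The second bound is attained by nested masks with at most $\lceil1/\epsilon\rceil$ distinct nonzero sizes, where weaker SBSs prune more.

*Proof:* See Appendix D.

The constant $c$ does not depend on $I$. Magnitude pruning of a common model produces nested masks, so no other mask design is asymptotically faster.

## IV. Proposed Solution

The scheme superposes linear codes with headroom between layers, following the idea of [6].

**Proposition 1.** Suppose that SBSs of type $j$ have SNR at least $P_j$, and that at most $N_j$ SBSs have type $j$ or higher. If $u/\tau$ lies in the interior of $\mathcal R(\log(P_j/24),\log4N_j)$, then $\tau$ is achievable with any odd prime $q\ge5\sqrt{P_J}$.

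*Proof:* Let $E_j$ be the power of 4 in $(P_j/8,P_j/2]$. By Lemma 1(b) in Appendix A, we may raise the ceilings to $\log(E_j/3)$. We first realize one admissible stack.

In layer $a$, each SBS of type at least $j_a$ applies a common linear code over $\mathbb F_q$. It adds an independent uniform dither known to the MBS. It then sends the centered integer representative multiplied by $\beta_a=\sqrt{12E_{j_a}}/q\le\frac12$.

The transmitted symbols are i.i.d. with variance below $E_{j_a}$. Admissibility gives $E_{j_1}>3$ and $E_{j_{a+1}}>4N_{j_a}E_{j_a}$. An SBS of type $j$ therefore uses power at most $\frac43E_j<P_j$.

The noise and the layers below $a$ have total variance at most $\nu_a=1+\sum_{b<a}N_{j_b}E_{j_b}$. By induction, $3\nu_a<E_{j_a}$ and $3\nu_{a+1}\le4N_{j_a}E_{j_a}$.

The MBS decodes from the top layer down. Once it subtracts a decoded modular sum, that layer leaves an integer multiple of $\beta_aq$. Because the $E_j$ are powers of 4, this residue vanishes modulo $\beta_bq$ for every $b<a$.

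To decode layer $a$, the MBS divides by $\beta_a$, rounds, and reduces modulo $q$. This gives a memoryless additive-noise channel over $\mathbb F_q$, whose noise entropy is at most

$$\tfrac12\log\Big(2\pi e\big[(\sqrt{\nu_a}/\beta_a+\tfrac12)^2+\tfrac1{12}\big]\Big)\le\tfrac12\log\big(3.2\,\pi e\,\nu_a/\beta_a^2\big).$$

Linear codes achieve every rate below $\log q$ minus the noise entropy [2, Lemma 1]. This limit exceeds $\frac12\log(E_{j_a}/(3\nu_a))\ge r_a$.

Now time-share the stacks. A coordinate in $\mathcal V_j\setminus\mathcal V_{j-1}$ is kept only by types at least $j$, so any layer with index at most $j$ can carry it. The cumulative rate conditions allow all coordinates to be assigned greedily.

Finally, an SBS stays silent if its codeword would exceed its energy budget. This event has vanishing probability, so some fixed choice of dithers works. ∎

The next statement shows that the headroom is necessary. Its proof is in Appendix B.

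**Proposition 2.** Let $\mathcal V_1\subseteq\dots\subseteq\mathcal V_J$ be any coordinate sets, with limiting fractions $u_j$. Let $1\le S_1\le\dots\le S_J$, and let $m_1\ge\dots\ge m_J\ge0$ be integers. Suppose there are sets $A_s$ of SBSs, indexed by binary strings of length at most $m_1$, such that:

- $A_{s0}$ and $A_{s1}$ are disjoint subsets of $A_s$;
- if $|s|\le m_j$, then $A_s$ contains a group with total SNR at most $S_j$ whose masks cover $\mathcal V_j$.

Then every achievable $\tau$ satisfies $u/\tau\in\mathcal R(\log(10JS_j),m_j)+\frac12\mathbf1$.

## V. Numerical Results

Consider two massive types with SNRs of 20 dB and 50 dB. The weak type prunes 60% of the model, and the strong type prunes nothing. Table II evaluates the bounds above; no simulation is involved.

**Table II. Real channel uses per model bit**

| Quantity | Value |
|---|---|
| Rate model of [1] with aligned, equally weighted signals | $2/\log(1+100I)\to0$ |
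| Cut-set bound | 0.120 |
| Optimum in the massive limit, by Theorem 2 | between 0.152 and 0.176 |
| Optimum without pruning, by the cut-set bound | at least 0.300 |

Pruning saves over 40% of the aggregation time here, but the saving suggested by the cut-set bound is impossible. At these SNRs the error term in (4) is not small, so the numerical guarantee comes from Theorem 2.

## VI. Conclusions and Future Work

We characterized the latency of aggregating unequally pruned models over a Gaussian multiple-access channel. Carries impose a loss that cut-set arguments miss. Up to the stated gaps, superposing sums helps only when the ratio of two SNRs exceeds the number of weak transmitters.

The results concern exact sums of quantized gradients and only the aggregation phase of SemiFL. Removing $\Gamma$ from Theorem 1, closing the factor $e$ in Theorem 2, and allowing feedback within a round remain open.

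## Appendix A: Properties of the Stack Region

For a probability vector $\lambda$, put $\Lambda_l=\sum_{j\ge l}\lambda_j$. With $\Lambda_{j_{s+1}}=0$, every stack satisfies

$$2\lambda\cdot R(\sigma)=\sum_a(\Lambda_{j_a}-\Lambda_{j_{a+1}})\,p_{j_a}-\sum_a\Lambda_{j_{a+1}}\,g_{j_a}. \tag{A-1}$$

The region $\mathcal R$ is closed, convex and downward closed. It is therefore determined by the values $h(\lambda)=\max_{R\in\mathcal R}2\lambda\cdot R$.

**Lemma 1.**

(a) $h(\lambda)$ is the maximum of (A-1) over all stacks, admissible or not.

(b) If $p'_j\ge p_j-a$ and $g'_j\le g_j+b$, with $a,b\ge0$, then $\mathcal R(p_j,g_j)\subseteq\mathcal R(p'_j,g'_j)+\frac12(a+(J-1)b)\mathbf1$.

(c) If $p_1\ge0$, there is a random pair $(\mathsf j,\mathsf z)$ with $\mathsf j\sim\lambda$, $\mathsf z\ge0$ and $\mathbb E\mathsf z=h(\lambda)$, such that for every $l$,

$$\mathbb E\big[\mathbf 1_{\{\mathsf j\ge l\}}(p_l-\mathsf z)^+\big]\le\mathbb E\min\{g_l,(\mathsf z-p_l)^+\}. \tag{A-2}$$

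*Proof:* Set $\Phi_{J+1}=0$ and

$$\Phi_l(y)=\max\{\Phi_{l+1}(y),\ \Lambda_l(p_l-y)+\Phi_{l+1}(p_l+g_l)\}.$$

Write $\Phi=\Phi_1$. Then $\Phi(0)$ is the maximum of (A-1) over all stacks. By induction, $\Phi_l$ is convex with slopes in $[-\Lambda_l,0]$.

For $y\ge p_l$, these slope bounds show that the first option is at least the second. A layer therefore need only be used when its rate is positive. This proves (a), and (b) follows from (A-1).

The same observation gives $\Phi=\Phi_{l+1}$ on $[p_l,\infty)$. Hence

$$\Phi(y)\ge\Lambda_l(p_l-y)+\Phi(p_l+g_l)\quad\text{for all }y. \tag{A-3}$$

Let $\omega$ be minus the right derivative of $\Phi$, and let $\xi$ be uniform on $(0,1)$. Define $\mathsf j=\max\{l:\Lambda_l>\xi\}$ and $\mathsf z=\inf\{y\ge0:\omega(y)\le\xi\}$. Then $\Pr(\mathsf z>y)=\omega(y)$ for $y\ge0$, so $\mathbb E\mathsf z=\Phi(0)$.

Since $\omega$ is nonincreasing, the left side of (A-2) equals

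$$\int_0^{p_l}(\Lambda_l-\omega(y))^+dy=\max_{0\le y\le p_l}\big[\Lambda_l(p_l-y)-\Phi(y)+\Phi(p_l)\big].$$

By (A-3), this is at most $\Phi(p_l)-\Phi(p_l+g_l)$, which is the right side. ∎

If $p_1>0$, the one-layer stack $(1)$ puts $\frac{p_1}2\mathbf1$ in $\mathcal R$. Convexity then gives

$$\theta\mathcal R+\delta\mathbf1\subseteq(\theta+2\delta/p_1)\,\mathcal R\qquad(\theta,\delta>0). \tag{A-4}$$

## Appendix B: Proofs of Proposition 2 and Theorem 1

We track the receiver's uncertainty as both the noise level and the set of transmitters change. Studying the entropy of sums scale by scale is in the spirit of Hochman [14]. Our tools are the I-MMSE identity [15] and the MMSE superadditivity argument of Verdú and Guo [16]. The identity states that the derivative in $t$ of the mutual information $\mathsf I(X;\sqrt tX+Z)$, in nats, is half the minimum mean square error (MMSE) of $X$.

### 1) Uncertainty profiles

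Fix a code, and put $\mathcal V_0=\emptyset$. For a set $A$ of SBSs, let $W_A$ be the tuple of their messages. Let $X_A$ be the sum of their signals and $\Sigma_A$ the sum of their messages. Let $\Sigma_A^j$ be the restriction of $\Sigma_A$ to the coordinates outside $\mathcal V_j$. Define

$$Y_{A,y}=X_A+2^{y^+/2}Z,$$

$$\Theta_j(A,y)=\tfrac2n\big[H(W_A\mid Y_{A,y},\Sigma_A^j)-H(W_A\mid Y_{A,0},\Sigma_A)\big].$$

The profile $\Theta_0$ measures signal space occupied by information other than the desired sum. Also put $d_j=\frac2n|\mathcal V_j|\log q$ and $G_j=d_j-\Theta_j+\Theta_0$. We need five properties.

**(P1)** We have $\Theta_0(A,0)=0$. The derivative $\alpha_j=\partial_y\Theta_j$ vanishes for $y<0$. For $y>0$, I-MMSE gives

$$\alpha_j(A,y)=\frac{\operatorname{mmse}(X_A\mid Y_{A,y},\Sigma_A^j)}{n2^y}\in[0,1].$$

**(P2)** By the chain rule,

$$\Theta_j-\Theta_{j-1}=\tfrac2nH(\Sigma_A^{j-1}\mid Y_{A,y},\Sigma_A^j)\ge0.$$

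This is nondecreasing in $y$ by data processing. It is nondecreasing in $A$, as one sees by conditioning on the messages of the added SBSs.

**(P3)** By (P2) and Fano's inequality, $0\le\Theta_j(A,0)\le\frac2n(1+P_{\rm e}D_{\rm M})=o(1)$.

**(P4)** If $A_0,A_1$ are disjoint subsets of $A$, then for almost every $y$,

$$\alpha_j(A,y)\ge\tfrac12\big[\alpha_j(A_0,y-1)+\alpha_j(A_1,y-1)\big].$$

This is trivial for $y<1$. For $y>1$, split the noise into two independent halves. Reveal $(Y_{A_b,y-1},\Sigma^j_{A_b})$ for $b=0,1$, together with the messages of the rest of $A$. The MMSE cannot increase, and by independence it becomes the sum of the two smaller MMSEs.

**(P5)** If $A$ contains a group $B$ with total SNR at most $S_j$ whose masks cover $\mathcal V_j$, then

$$0\le G_j(A,y)\le S_j2^{-y}/\ln2.$$

The lower bound holds because $\Theta_j-\Theta_0$ is a normalized conditional entropy of $|\mathcal V_j|$ symbols. For the upper bound, the coordinates of $\Sigma_B$ are independent, and those in $\mathcal V_j$ are uniform. Thus (P2) gives

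$$G_j(A,y)\le G_j(B,y)=\tfrac2n\mathsf I(\Sigma_B;Y_{B,y}\mid\Sigma_B^j)\le\log(1+S_j2^{-y}).$$

### 2) The effect of doubling

Write $\Theta_j(x,y)$ and $G_j(x,y)$ for the averages over the sets $A_s$ with $|s|=x$. Put $p_j=\log(10JS_j)$ and $c_0=1/(5J\ln2)$. For $0\le x<m_1$, define

$$F_j(x,y)=\Theta_j(x,y)-\Theta_j(x+1,y-1).$$

This function is nondecreasing in $y$ by (P4), and in $j$ by (P2). Also $F_0\ge0$, since it vanishes for $y\le0$. For $x<m_j$, (P5) gives

$$F_j(x,y)-F_0(x,y)=G_j(x+1,y-1)-G_j(x,y)\le c_0\,2^{p_j-y}. \tag{B-1}$$

Set $\kappa_0=0$ and

$$\kappa_j=\min_{0\le x<m_j}F_j(x,p_j),$$

with $\kappa_j=\kappa_{j-1}$ if $m_j=0$. The monotonicity of $F_j$, $p_j$ and $m_j$ implies $\delta_j:=\kappa_j-\kappa_{j-1}\ge0$. For an arbitrary code, $\delta_j$ plays the role of the fraction of channel uses that contain a layer with ceiling $p_j$.

### 3) Useful information above a level

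We claim that if $z\ge0$, and either $m_j\ge1$ or $z\ge p_j$, then

$$G_j(0,z)\le\sum_{l\le j}\delta_l(p_l-z)^++Jc_0/\ln2. \tag{B-2}$$

For $z\ge p_j$, this follows from (P5). Otherwise, let $x$ attain the minimum defining $\kappa_j$. The function $G_j$ is nondecreasing in $x$ and nonincreasing in $y$, and its tail is integrable by (P5). Hence

$$\int_z^\infty(F_j-F_0)(x,y)\,dy\ \ge\ \int_{z-1}^zG_j(x+1,y)\,dy\ \ge\ G_j(0,z).$$

We bound the integrand on the left in three ranges.

- For $y<p_1$, it is at most $\kappa_j$.
- For $p_l\le y<p_{l+1}$ with $1\le l<j$, write it as $(F_j-F_l)+(F_l-F_0)$. Since $x<m_j\le m_l$, it is at most $\kappa_j-\kappa_l+c_02^{p_l-y}$.
- For $y\ge p_j$, it is at most $c_02^{p_j-y}$.

Integrating proves (B-2).

### 4) Wasted space below a level

We next claim that for every $z\ge0$,

$$\Theta_0(0,z)\ge\sum_{l=1}^J\delta_l\min\{m_l,(z-p_l)^+\}-2Jc_0. \tag{B-3}$$

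Telescoping gives $\Theta_0(0,z)\ge\sum_{x=0}^{m_1-1}F_0(x,z-x)$.

For each $x$, the indices $l$ with $x<m_l$ and $p_l\le z-x$ form an initial segment. If the segment is empty, use $F_0\ge0$. Otherwise, let $l$ be its last element. By (B-1),

$$F_0(x,z-x)\ge\kappa_l-c_0\,2^{p_l-z+x}.$$

Now sum over $x$. Each $\delta_l$ is counted at least $\min\{m_l,(z-p_l)^+\}$ times. The error terms for any one $l$ are bounded by a geometric series with sum $2c_0$. This proves (B-3).

### 5) Combining the bounds

By (P1) and (P3), $\Theta_j(0,z)\le z+o(1)$. Moreover, $Jc_0(2+1/\ln2)<1$. Since $d_j=G_j+\Theta_j-\Theta_0$, whenever (B-2) applies we obtain

$$d_j\le z+\sum_l\delta_l\Big[\mathbf1_{\{j\ge l\}}(p_l-z)^+-\min\{m_l,(z-p_l)^+\}\Big]+1+o(1).$$

Fix $\lambda$, and substitute the pair $(\mathsf j,\mathsf z)$ from Lemma 1(c) with $g_l=m_l$. If $m_{\mathsf j}=0$, then (A-2) forces $\mathsf z\ge p_{\mathsf j}$ almost surely, so the substitution is valid.

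By (A-2), each bracket has nonpositive expectation. Therefore $\lambda\cdot d\le h(\lambda)+1+o(1)$. Since $d\to2u/\tau$ and $\lambda$ is arbitrary, Proposition 2 follows. ∎

### 6) Proof of Theorem 1

Let $m_j=\lfloor\log\min_{k\le j}I_k\rfloor$, so that $m_j\ge\log I_j-\log(2\Gamma)$. Label $2^{m_j}$ SBSs of type $j$ by the binary strings of length $m_j$. Let $A_s$ contain the SBSs whose labels begin with $s$.

If $|s|\le m_j$, this set contains an SBS of every type up to $j$. Proposition 2 therefore applies with $S_j=JP_j$. By Lemma 1(b), its region lies within

$$\tfrac12\big[\log(20J^2)+(J-1)\log(2\Gamma)\big]<\Delta$$

of $\mathcal R^\circ$ in every coordinate.

For achievability, use Proposition 1 with $N_j=\sum_{l\ge j}I_l\le J\Gamma I_j$. By Lemma 1(b), the loss is at most $\frac12[\log24+(J-1)\log(4J\Gamma)]<\Delta$.

Finally, (A-4) turns these two statements into (4). ∎

## Appendix C: Proof of Theorem 2

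Removing an SBS cannot increase $\tau^*$, because the MBS can simulate it with a suitable fixed message. So the limit exists.

Compute-and-forward computes one sum at every rate below $\frac12\log E$ when all transmitters use received SNR $E>1$. This holds for any number of transmitters, with $q$ growing with the blocklength [3]. Applying it in each slot proves the upper bound.

For the lower bound, let $\tau$ be achievable for all populations, and put $a_B=2v_B/\tau$.

### 1) Duality

We need $\theta_B>0$ with $\sum_B\theta_B\le1$ and $\sum_{B\ni j}\theta_B2^{a_B/\theta_B}\le eP_j$ for all $j$. The feasible power vectors form a closed, convex, upward closed subset of $\mathbb R_+^J$. It therefore suffices to show, for every positive vector $\eta$, that

$$\min_\theta\sum_B\eta_B\theta_B2^{a_B/\theta_B}\le e\sum_j\eta_jP_j,\qquad\text{where }\eta_B=\sum_{j\in B}\eta_j. \tag{C-1}$$

Take a minimizer, and put $E_B=2^{a_B/\theta_B}$. The optimality conditions give a number $\nu\ge0$ with $\eta_BE_B(\ln E_B-1)=\nu$ and $\nu\sum_B\theta_B=\nu$. Set $y_B=\log(E_B/e)\ge0$ and $\mu_B=\eta_BE_B\ln2$. Then

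$$\mu_By_B=\nu,\qquad \sum_B\mu_Ba_B=\nu+\sum_B\eta_B\theta_BE_B. \tag{C-2}$$

Number the blocks $b=1,\dots,L$ in nondecreasing order of $y_b$. We use the profi
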